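# CONVEX VARIATIONAL INTEGRALS WHICH HAVE CONVEX INTEGRANDS

Claude

*Autonomous unpublished manuscript*

An integral of the calculus of variations can be a convex functional although its integrand is not convex. This paper asks whether the same functional can then be obtained from another integrand which is convex, a change of measure being allowed. For finite, locally bounded Carathéodory integrands the answer is always yes in the case of one scalar function of one variable, and in no other dimensions. For scalar functions of several variables and $C^2$ integrands, we determine exactly which power bounds on the second derivatives restore the affirmative answer.

Let $T$ be a nonempty open subset of $R^d$, an interval if $d=1$, and let $D$ be the space of $C^\infty$ functions from $T$ to $R^k$ with compact support. Let $f(t,x,v)$ be a real-valued function on $T\times R^k\times R^{k\times d}$ which is measurable in $t$, continuous in $(x,v)$, and bounded on compact sets. These assumptions are in force throughout. We consider the functional

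$$J(q)=\int_T [f(t,q(t),\nabla q(t))-f(t,0,0)]\,dt,\qquad q\in D .$$

If $J$ is convex on $D$, then by mollification it is convex on the Lipschitz functions with compact support.

Rockafellar [11] gives, as one reason for studying convex integrands, the fact that $J$ is convex when $f$ is convex in $(x,v)$. The literal converse is false, since an exact derivative can be added to $f$ without changing $J$. The appropriate converse concerns the functional rather than the particular $f$.

Given a nonnegative Radon measure $\mu$ on $T$, we call $g(t,x,v)$ a *convex integrand for* $\mu$ if it is finite and convex in $(x,v)$ for each $t$, and locally $\mu$-summable in $t$ for each $(x,v)$. Such an integrand is normal in the sense of [11]. By convexity, the supremum of $|g(t,\cdot)|$ over a bounded set is also locally summable. We say that $J$ is *representable* if, for some such $\mu$ and $g$,

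$$J(q)=\int_T [g(t,q,\nabla q)-g(t,0,0)]\,d\mu\qquad\text{for all } q\in D. \tag{1}$$

A representable functional is convex, and the conjugacy theory of [11] is available for its integrand. Our question is whether every convex $J$ is representable.

When $d=k=1$ this is so, with no smoothness or growth assumption (Theorem 1). In all other dimensions there is a counterexample which is a polynomial of degree four. The basic ones are

$$\int \left(|\dot q|^2+q_1^2\dot q_2+|q|^4\right)dt\qquad (d=1,\ k=2),$$

$$\int \left(|\nabla q-(0,t_1)|^4-\tfrac12q^2\right)dt\qquad (d=2,\ k=1).$$

Thus the dividing line is not the condition $\min(d,k)=1$ familiar from the theory of lower semi-continuity.

For scalar multiple integrals the answer depends on growth. Say that $f$ is *of class* $C^2$ if it and its first two derivatives in $(x,v)$ are continuous in all variables. Write $f''(t,x,v)[h,\eta]$ for the second derivative of $f(t,x+\lambda h,v+\lambda\eta)$ at $\lambda=0$. Then $J$ is convex if and only if

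$$\int_T f''(t,q,\nabla q)[h,\nabla h]\,dt\ge0\qquad\text{for all } q,h\in D. \tag{2}$$

For $\beta,\gamma\geq0$, we say that such an $f$ has *growth* $(\beta,\gamma)$ if

$$f''(t,x,v)[h,\eta]\le C\left((1+|v|)^\beta |h|^2+(1+|v|)^\gamma|\eta|^2\right),$$

where $C$ may be taken constant for $(t,x)$ in any compact set. When $k=1$ and $d\ge2$, every convex $J$ with an integrand of growth $(\beta,\gamma)$ is representable if and only if

$$\beta<1\quad\text{and}\quad\beta+\gamma<2 \tag{3}$$

(Theorems 2 and 3). For vector-valued curves, even bounded second derivatives do not suffice (Theorem 4).

The quadratic case of the question is classical. Legendre's device of adding an exact derivative leads to a Riccati inequality, for which see [9] in the setting of scalar multiple integrals. Terpstra [12] showed that the device can fail for quadratic forms when $d=k=3$. For a nonquadratic $f$, the classical theory gives a different correction for each $q$ in (2), and the difficulty is to find one correction serving all $q$.

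The closest earlier work we know is that of Dacorogna [4]; see also [6]. For $d=k=1$ he found a necessary condition for convexity of $J$, and necessary and sufficient conditions for integrands of the forms $a(x)v^{2n}$ and $V(x)+F(v)$. The analogous finite-dimensional problem of rewriting a convex sum as a sum of convex terms is studied in [8] and [10, §8]. The first step in the proof of Theorem 1 is a splitting of that kind.

**2. Envelopes and null integrands.** We begin with three lemmas, all based on standard techniques. For real-valued functions on $R$, write $\varphi\preceq\psi$ when $\psi-\varphi$ is convex.

LEMMA 1. *A nonempty family of real-valued functions on $R$ which has a lower bound with respect to $\preceq$ has a greatest lower bound.*

*Proof.* Subtracting a lower bound, we may suppose that the members are convex. Their second derivatives are nonnegative Radon measures, and so have an infimum $m\geq0$ in the lattice of real Radon measures. Let $S$ be a convex function with $S''=m$. Then $S$ is a lower bound. Any other lower bound $\varphi$ is a difference of convex functions, and $\varphi''\le m$. Hence $\varphi\preceq S$.

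The next lemma is the usual relaxation principle, in a form requiring no lower bound. Let $Q$ be the open unit cube in $R^d$.

LEMMA 2. *Let $\Psi(t,y,Y)$ be continuous on $T\times R^m\times R^{m\times d}$, with $\Psi(t,0,0)=0$. Suppose that $\int_T\Psi(t,u,\nabla u)dt\ge0$ for all $u\in C_c^\infty(T;R^m)$. Set*

$$\tilde\Psi(t,y,Y)=\inf\left\{\int_Q\Psi(t,y,Y+\nabla\varphi(s))\,ds\ \Big|\ \varphi\in C_c^\infty(Q;R^m)\right\},$$

*the value $-\infty$ being allowed. Then $\tilde\Psi\le\Psi$, and $\tilde\Psi$ is convex in $Y$ along every line whose direction has rank one. Moreover $\int_T\tilde\Psi(t,u,\nabla u)dt\ge0$ for every Lipschitz $u$ with compact support.*

*Proof.* If $\Psi$ is bounded below, the formula gives its quasiconvex envelope in $Y$, which is convex along rank-one lines [5, Theorems 6.9 and 5.3]. In general $\tilde\Psi$ is the decreasing limit of the envelopes of $\max(\Psi,-n)$, so it has the same property.

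Fix a smooth $u$ and an open set $U$, relatively compact in $T$, containing its support. Let $\varphi_1=0,\varphi_2,\ldots$ be dense in $C_c^\infty(Q;R^m)$ for the $C^1$ norm, and put

$$c_i(t)=\int_Q\Psi(t,u(t),\nabla u(t)+\nabla\varphi_i(s))\,ds .$$

These functions are continuous. Given $n$ and $\varepsilon>0$, cover $U$, except for measure less than $\varepsilon$, by finitely many disjoint cubes on each of which a single $c_i$ is within $\varepsilon$ of $\min_{i\le n}c_i$. On such a cube $t_0+lQ$, add to $u$ the function $(l/j)\varphi_i(j(t-t_0)/l)$, with $\varphi_i$ extended periodically. As $j\to\infty$, the integral of $\Psi$ over the cube tends to that of $c_i$.

Letting $\varepsilon\to0$, we obtain $\int_U\min_{i\le n}c_i\,dt\ge0$. Monotone convergence, first as $n\to\infty$ and then as $U\uparrow T$, proves the inequality for $u$. The Lipschitz case follows by mollification and Fatou's lemma, since $\tilde\Psi$ is upper semi-continuous and is majorized by $\Psi$.

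To disprove representability we shall need to smooth both $g$ and $\mu$. Let $\rho_\varepsilon$ denote a standard mollifier in the appropriate dimension, and put

$$f_\varepsilon(t,x,v)=\iiint\rho_\varepsilon(t-\tau)\rho_\varepsilon(y)\rho_\varepsilon(w)\,f(\tau,x+y+w\tau,v+w)\,d\tau\,dy\,dw .$$

If $f$ is of class $C^2$, then $f_\varepsilon''\to f''$ uniformly on compact sets.

LEMMA 3. *Suppose that $\min(d,k)=1$ and $J$ is representable. Let $U$ be open and relatively compact in $T$. For each small $\varepsilon$ there is a smooth function*

$$N(t,x,v)=A(t,x)+\langle B(t,x),v\rangle,\qquad t\in U,$$

*such that $f_\varepsilon+N$ is convex in $(x,v)$. If $k=1$, then $A_x=\operatorname{div}_tB$. If $d=1$, then $\nabla_xA=\partial_tB$ and the matrix $\nabla_xB$ is symmetric.*

*Proof.* Define $g_\varepsilon$ from the $g$ in (1) by the same formula, with $d\mu(\tau)$ in place of $d\tau$. It is convex in $(x,v)$. Taking $x+y+w\tau$ and $v+w$ as variables of integration shows that $f_\varepsilon$ and $g_\varepsilon$ are smooth. Put $N=g_\varepsilon-f_\varepsilon$.

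By (1), the integrals of $f\,d\tau$ and $g\,d\mu$ have the same increment when a smooth $q$ is replaced by $q+\varphi$ with $\varphi\in D$. (Cut off $q$ away from the support of $\varphi$.) Let $\varphi$ be supported in $U$. Apply this fact to $q(\tau+s)+y+w\tau$ and $\varphi(\tau+s)$, and average over $s,y,w$. It follows that the increment of the integral of $N$ is zero.

The Euler expression of $N$ therefore vanishes identically. Since $\min(d,k)=1$, its terms in the second derivatives of $q$ give $N_{vv}=0$. The remaining terms give the stated relations.

COROLLARY. *Let $k=1$, let $f$ be of class $C^2$, and suppose that $J$ is representable. Then for every smooth vector field $a(t)$ and every $\chi\in C_c^\infty(T\times R)$,*

$$\iint f''(t,x,a(t))[\chi,\ \nabla_t\chi+\chi_x a]\,dx\,dt\ge0. \tag{4}$$

*Proof.* Choose $U$ so that $\chi$ is supported in $U\times R$. The inequality holds for $f_\varepsilon+N$. The contribution of $N$ to the integrand is

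$$\operatorname{div}_t(\chi^2B_x)+\partial_x\left(\chi^2\langle B_x,a\rangle\right),$$

whose integral is zero. Now let $\varepsilon\to0$.

The field $a$ in (4) need not be a gradient. This is the source of the scalar counterexamples.

**3. Representation by convex integrands.** We first characterize the convex integrals on scalar curves.

THEOREM 1. *Let $d=k=1$. Then $J$ is convex if and only if there exist a nonnegative Radon measure $\nu$ singular with respect to $dt$, convex integrands $g(t,x,v)$ for $dt$ and $g_0(t,x)$ for $\nu$, and functions $S_t:R\to R$, such that*

$$\int_s^t f(\tau,q,\dot q)\,d\tau=\int_s^t g(\tau,q,\dot q)\,d\tau+\int_{(s,t]}g_0(\tau,q)\,d\nu+S_t(q(t))-S_s(q(s)) \tag{5}$$

*whenever $s<t$ in $T$ and $q$ is Lipschitz on $[s,t]$. In particular, every convex $J$ is representable.*

*Proof.* Suppose (5) holds. For $q\in D$, take $(s,t)$ containing the support of $q$ and subtract the identity for the zero function. This gives (1) with $\mu=dt+\nu$, the integrand being $g_0$ on a Lebesgue null set carrying $\nu$ and $g$ elsewhere. So $J$ is representable, and hence convex.

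Conversely, let $J$ be convex. We may assume $f(t,0,0)=0$, since this term can be restored to $g$ at the end. Let $J^t$, $J_t$ and $J_s^t$ denote the integral of $f$ to the left of $t$, to the right of $t$, and over $[s,t]$, respectively.

*Step 1: splitting.* Let $\mathcal A_t$ consist of the functions

$$x\longmapsto J^t(q+xh),$$

where $q$ and $h$ are Lipschitz with compact support, $q(t)=0$ and $h(t)=1$. Define $\mathcal B_t$ in the same way from $J_t$. Curves with the same value at $t$ can be joined there, so the sum of a member of $\mathcal A_t$ and a member of $\mathcal B_t$ is convex. Thus $\mathcal A_t$ has a lower bound. Let $S_t$ be a greatest lower bound, as in Lemma 1. It is continuous, because it differs from a member of $\mathcal A_t$ by a finite convex function.

The functional

$$q\longmapsto J^t(q)-S_t(q(t)) \tag{6}$$

is convex. Indeed, consider a line $q+\lambda h$. If $h(t)\ne0$, we parametrize the line by the value at $t$ and use the fact that $S_t$ is a lower bound. If $h(t)=0$, we replace $h$ by zero to the right of $t$ and use the convexity of $J$.

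We claim that

$$K_s^t(q)=J_s^t(q)+S_s(q(s))-S_t(q(t))$$

is convex as well. Along a line with $h(s)=0$, take $h=0$ to the left of $s$; then $K_s^t$ differs from (6) by a constant. Any other line can be written $q+xh$ with $q(s)=0$ and $h(s)=1$. Put

$$F(x)=J_s^t(q+xh)-S_t(q(t)+xh(t)).$$

By the convexity of (6), the sum of $F$ and any member of $\mathcal A_s$ is convex. Hence $-F$ is a lower bound for $\mathcal A_s$, and so $-F\preceq S_s$. This proves the claim.

Adding an affine function to each $S_t$ does not affect the convexity of $K_s^t$. Fix $t_*\in T$ and arrange that

$$S_t(0)=0,\qquad S_t(1)=\int_{t_*}^tf(\tau,1,0)\,d\tau .$$

Then $K_s^t(0)=K_s^t(1)=0$. Also $K_r^s+K_s^t=K_r^t$ for $r<s<t$.

*Step 2: bounded variation.* Fix $[s,t]\subset T$. For a partition $s=t_0<\cdots<t_n=t$, define convex functions on $R^2$ by

$$\kappa_i(a,b)=K_{t_{i-1}}^{t_i}(a+b\tau).$$

Let $\Delta=\{(a,b)\mid |a|+|b|\le M\}$. Take $M\geq1$ so large that the affine pieces of any polygonal function on $[s,t]$ which vanishes at $s$ and has slopes in $[-1,1]$ have their coefficients in $\Delta$. We shall show that

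$$\sum_i\sup_\Delta|\kappa_i|\le C, \tag{7}$$

with $C$ independent of the partition.

Let $m_i$ be the sum of the values of $\kappa_i$ at the four vertices of $\Delta$. By additivity, $m=\sum m_i$ does not depend on the partition. Let $(a_i^*,b_i^*)$ be a subgradient of $\kappa_i$ at the origin. The difference between $\kappa_i$ and the corresponding linear function is nonnegative and convex, and its values at the vertices add up to $m_i$. Therefore

$$0\le\kappa_i(a,b)-a_i^*a-b_i^*b\le m_i\qquad\text{on }\Delta .$$

Since $\kappa_i(1,0)=0$, we have $|a_i^*|\le m_i$, and hence

$$|\kappa_i(a,b)-b_i^*b|\le(1+M)m_i\qquad\text{on }\Delta .$$

Let $q$ be the polygonal function with $q(s)=0$ and slope $\operatorname{sign}b_i^*$ on the $i$th interval. Summing over its pieces, we get

$$\sum_i|b_i^*|\le K_s^t(q)+(1+M)m .$$

The right side is bounded independently of the partition, because $f$ is locally bounded and $S_t$ is continuous. This proves (7).

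Taking $b=0$ in (7), we see that $t\mapsto S_t$ is locally of bounded variation for the uniform norm on each bounded set of $x$. It therefore has limits from the right, uniformly on such sets. Replace each $S_t$ by this limit. The convexity of $K_s^t$, the normalization and the continuity in $x$ are preserved, and with them the proof of (7). Now $S_t$ is continuous from the right, locally uniformly in $x$.

*Step 3: differentiation.* By Step 2, for each $(a,b)$ there is a real Radon measure $\lambda_{a,b}$ with

$$\lambda_{a,b}((s,t])=K_s^t(a+b\tau).$$

These measures depend convexly on $(a,b)$. Choose a finite measure $\mu$ with respect to which $dt$ and all the $\lambda_{a,b}$ with $a,b$ rational are absolutely continuous. Let $G(t,a,b)$ be the densities of the latter.

The countably many convexity inequalities with rational data hold for $G(t,\cdot)$ outside one $\mu$-null set, on which we put $G=0$. A function on the rational plane satisfying these inequalities is Lipschitz on bounded sets. Thus $G(t,\cdot)$ extends to a finite convex function on $R^2$. By dominated convergence, $G(\cdot,a,b)$ is a density of $\lambda_{a,b}$ for all real $a,b$.

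Put $\bar g(t,x,v)=G(t,x-vt,v)$. This is a convex integrand for $\mu$. By additivity,

$$K_s^t(q)=\int_{(s,t]}\bar g(\tau,q(\tau),w(\tau))\,d\mu,\qquad q(\tau)=q(s)+\int_s^\tau w, \tag{8}$$

whenever $w$ is a left-continuous step function. Every bounded Borel function $w$ is the limit $\mu$-almost everywhere, and hence also Lebesgue almost everywhere, of a uniformly bounded sequence of such step functions. Both sides of (8) pass to the limit. So (8) holds for every bounded Borel $w$.

Finally, write $d\mu=\theta\,dt+d\nu$ with $\nu$ singular. For a Lipschitz $q$, choose a version $w$ of $\dot q$ which vanishes on a Lebesgue null set carrying $\nu$. Then (8) becomes (5), with $g=\theta\bar g$ and $g_0(t,x)=\bar g(t,x,0)$.

COROLLARY. *Let $T=R$ and $k=1$, and let $f(x,v)$ be continuous and independent of $t$. Then $J$ is convex if and only if*

$$f(x,v)=g(x,v)+c(x)v$$

*with $g$ convex and $c$ continuous.*

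*Proof.* The term $c(q)\dot q$ has integral zero, so the condition is sufficient. If $J$ is convex, the family $\mathcal A_t$ is independent of $t$. In Step 1, omitting the final normalization, we may therefore use a single function $S$. Hence

$$\frac1l\int_0^l f(x+v\tau,v)\,d\tau-\frac{S(x+vl)-S(x)}l$$

is convex in $(x,v)$ for each $l>0$. As $l\to0$, it converges as a distribution to $f(x,v)-vS'(x)$. The limit has a positive semi-definite Hessian, so it is a convex function $g$. Then $vS'(x)=f-g$ is continuous, and so is $c=S'$.

REMARK. The singular measure cannot be omitted from Theorem 1, even for continuous $f$. Let $T=(0,1)$ and $f=-c(t)xv$, where $c$ is the Cantor function. Then $J(q)=\frac12\int q^2dc$. If (1) held with $\mu=dt$, then $J(q)+J(-q)$ would be the integral of the nonnegative integrand

$$e(t,x,v)=g(t,x,v)+g(t,-x,-v)-2g(t,0,0).$$

Testing with functions supported in the complementary intervals of the Cantor set, and affine on subintervals, gives $e(t,\cdot)=0$ for almost every $t$. This would force $J=0$.

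In several variables, suitable growth conditions allow $q$ and $\nabla q$ in (2) to be replaced by unrelated measurable functions. One can then minimize under the integral sign, as one does on the decomposable spaces of [11]. Alberti's theorem [1] expresses a related freedom of gradients. We shall also use the known device of treating $h^2$, rather than $h$, as the variable; see [3].

THEOREM 2. *Let $k=1$, and let $f$ be of class $C^2$ with growth $(\beta,\gamma)$, where $\beta<1$ and $\beta+\gamma<2$. Then $J$ is convex if and only if there is a locally square-summable vector field $W$ on $T$ with the following properties:*

(a) *$\operatorname{div}W=\sigma\,dt+\nu$, where $\sigma$ is locally summable and $\nu$ is a nonnegative singular Radon measure;*

(b) *for almost every $t$, the function*

$$g(t,x,v)=f(t,x,v)+x\langle W(t),v\rangle+\tfrac12\sigma(t)x^2$$

*is convex in $(x,v)$.*

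*In that case $J$ is representable, and in fact*

$$J(q)=\int_T[g(t,q,\nabla q)-g(t,0,0)]\,dt+\tfrac12\int_Tq^2\,d\nu. \tag{9}$$

*Proof.* Formula (9) follows from (a) by integration by parts, and with (b) it shows that $J$ is representable and convex. Assume conversely that $J$ is convex.

*Step 1: decoupling.* By (2), Lemma 2 applies with $m=2$ to

$$\Phi(t,(x,h),(v,\eta))=f''(t,x,v)[h,\eta],$$

where $v$ and $\eta$ are the rows of the matrix variable. We claim that $\tilde\Phi$ is independent of $v$.

Fix $t,x,h$, and write $\Theta(v,\eta)$ for $\tilde\Phi$. Suppose $\eta\ne0$ and $\Lambda\ge|v|\ge1$, and put

$$v_\pm=v\pm\Lambda\eta/|\eta|,\qquad c_\pm=\pm|\eta|/\Lambda .$$

Then $c_\pm v_\pm=\eta+c_\pm v$. The matrix $(v,\eta)$ is the midpoint of $(v_+,\eta)$ and $(v_-,\eta)$, whose difference has rank one. Each $(v_\pm,\eta)$ is in turn the midpoint of

$$(0,\ 2\eta+c_\pm v)\quad\text{and}\quad(2v_\pm,\ -c_\pm v),$$

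whose difference $(2v_\pm,-2c_\pm v_\pm)$ has rank at most one. Convexity along rank-one lines and the growth condition give

$$\Theta(v,\eta)\le C\left(1+\Lambda^\beta+\Lambda^{\gamma-2}|v|^2\right),$$

with $C$ independent of $v$ and $\Lambda$. Choose $\theta$ with $\beta<\theta<\min(1,2-\gamma)$, and take $\Lambda=|v|^{1/\theta}$. The right side is then $o(|v|)$ as $|v|\to\infty$. For $\eta=0$ such a bound follows directly from $\beta<1$. Now $\Theta$ is convex in $v$, since a change in one row has rank at most one. A convex function with an upper bound $o(|v|)$ is constant, so the claim follows.

By Lemma 2, we conclude that $\int f''(t,q,w)[h,\nabla h]dt\ge0$ for all $q,h\in D$ and every bounded measurable field $w$. Bounded convergence then yields

$$\int_T f''(t,y(t),w(t))[h,\nabla h]\,dt\ge0 \tag{10}$$

for all bounded measurable $y$ and $w$. Taking $y,w$ constant and $h=n^{-1}\chi\sin(n\langle\eta,t\rangle)$ with $\chi\in D$, and letting $n\to\infty$, we obtain in particular Legendre's condition

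$$f''(t,x,v)[0,\eta]\ge0. \tag{11}$$

*Step 2: finite families.* By a *family* we shall mean finitely many points $(x_j,v_j)$, together with functions $h_j\in D$ and fields $\eta_j\in C_c^\infty(T;R^d)$. Its *cost* and its *defect* are, respectively,

$$\sum_j\int_Tf''(t,x_j,v_j)[h_j,\eta_j]\,dt\quad\text{and}\quad 2\sum_jh_j(\nabla h_j-\eta_j).$$

We show that a family with zero defect has nonnegative cost. Put

$$\Psi(t,h,\eta)=\min_jf''(t,x_j,v_j)[h,\eta].$$

Choosing $(y(t),w(t))$ in (10) to attain the minimum, we see that $\Psi$ satisfies the hypothesis of Lemma 2 with $m=1$. Here $\tilde\Psi$ is convex in $\eta$.

The function $H=(\sum h_j^2)^{1/2}$ is Lipschitz with compact support. Since the defect is zero, at points where $H>0$ we have the convex combination

$$\nabla H=\sum_{h_j\ne0}\frac{h_j^2}{H^2}\cdot\frac{H\eta_j}{h_j}.$$

Therefore

$$\tilde\Psi(t,H,\nabla H)\le\sum_{h_j\ne0}f''(t,x_j,v_j)[h_j,\eta_j].$$

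This also holds almost everywhere on the set where $H=0$, since $\nabla H=0$ almost everywhere there. By (11), the terms with $h_j=0$ can be added on the right. Integrating and using Lemma 2, we find that the cost is nonnegative.

*Step 3: separation.* For $\varphi\in C_c^\infty(T;R^d)$, let $P(\varphi)$ be the infimum of the costs of families with defect $\varphi$. If $h\in D$ equals one on a compact set $E$ containing the support of $\varphi$, then the single pair $(h,\nabla h-\varphi/2)$, at the point $(0,0)$, has defect $\varphi$. Hence

$$P(\varphi)\le C_E\left(1+\int|\varphi|^2dt\right). \tag{12}$$

Costs and defects add when families are united. Both are multiplied by $\lambda>0$ when the $h_j$ and $\eta_j$ are multiplied by $\lambda^{1/2}$. Together with Step 2, this shows that $P$ is finite and sublinear. By the Hahn–Banach theorem it majorizes a linear functional. By (12), that functional has the form $\int\langle W,\varphi\rangle dt$ with $W$ locally square-summable.

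Apply the majorization to a single pair $(h,h\zeta)$ at a point $(x,v)$, with $\zeta\in R^d$ constant. It says that the distribution

$$\operatorname{div}W+2\langle W,\zeta\rangle+f''(t,x,v)[1,\zeta]$$

is nonnegative on $h^2$ for every $h\in D$. Any nonnegative test function $\rho$ is the limit of the smooth squares $\chi^2(\rho+\varepsilon)$, where $\chi\in D$ equals one on the support of $\rho$. The distribution is therefore a nonnegative measure.

This proves (a), and shows that

$$\sigma(t)+2\langle W(t),\zeta\rangle+f''(t,x,v)[1,\zeta]\ge0$$

almost everywhere. One exceptional set serves for all rational $(x,v,\zeta)$, and so by continuity for all $(x,v,\zeta)$. The left side is $g''(t,x,v)[1,\zeta]$, and (b) follows by homogeneity and continuity.

Theorem 2 applies, for instance, to every integrand $F(t,v)+V(t,x)$ of class $C^2$ such that $F_{vv}=O(|v|^\gamma)$ at infinity, locally uniformly in $t$, for some $\gamma<2$.

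**4. Convex integrals without convex integrands.** We now show that neither inequality in (3) can be relaxed.

THEOREM 3. *Let $k=1$ and $d\ge2$. If $\beta,\gamma\ge0$ and either $\beta\ge1$ or $\beta+\gamma\ge2$, there is an $f$ of class $C^2$ with growth $(\beta,\gamma)$ such that $J$ is convex but not representable. For growth $(0,2)$ one can take, whatever the set $T$,*

$$f(t,x,v)=|v-a(t)|^4-\tfrac12x^2,\qquad a(t)=(0,t_1,0,\ldots,0). \tag{13}$$

*Proof.* It suffices to treat growth $(\beta,2-\beta)$ for $0\le\beta<1$, and growth $(1,0)$. Write $p=v-a(t)$, or $p=\nabla q-a$ under an integral sign. In the latter case $\partial_2p_1-\partial_1p_2=1$. Consequently, for all $q,h\in D$,

$$\int h^2=2\int h(p_2\partial_1h-p_1\partial_2h)\le2\int|h|\,|p|\,|\nabla h|. \tag{14}$$

This is the integration by parts behind the familiar lower bound for a magnetic Schrödinger operator; compare [2].

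For (13) we have $f''\ge4|p|^2|\eta|^2-h^2$. By (14) and Schwarz's inequality, $\int h^2\le4\int|p|^2|\nabla h|^2$, so $J$ is convex. At $p=0$, however, $f''=-h^2$, and (4) fails.

Next let $0<\beta<1$. Put

$$m=4-2\beta,\qquad n=1+\beta/m,\qquad E=|p|^m+x^2,\qquad f=E^n-x^2 .$$

By direct differentiation, $(E^n)''[h,\eta]$ lies between

$$2E^{n-1}\left(h^2+|p|^{m-2}|\eta|^2\right)$$

and a constant multiple of this quantity. Since $m>2$ and $n>1$, it follows that $f$ is of class $C^2$ with growth $(\beta,2-\beta)$. Since $E^{n-1}\ge|p|^\beta$,

$$f''\ge2|p|^\beta h^2+2|p|^{2-\beta}|\eta|^2-2h^2\ge4|h|\,|p|\,|\eta|-2h^2 .$$

Thus $J$ is convex by (14). At $p=0$ we have $f''\le(C|x|^{2n-2}-2)h^2$. So (4) fails for any nonzero $\chi$ supported sufficiently near $x=0$.

For growth $(1,0)$ we need another inequality. Extend $q$ and $h$ by zero to $R^d$. Let $\Gamma$ be a circle of radius $r$ parallel to the $(t_1,t_2)$-plane. By Stokes' theorem, $\int_\Gamma|p|\ge\pi r^2$. By Schwarz's inequality, the square of the oscillation of $h$ on $\Gamma$ is at most $\pi r\int_\Gamma|\nabla h|^2$. Hence, at each point of $\Gamma$,

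$$h^2\le2\min_\Gamma h^2+2\pi r\int_\Gamma|\nabla h|^2\le\frac2{\pi r^2}\int_\Gamma|p|h^2+2\pi r\int_\Gamma|\nabla h|^2 .$$

Integrating over all translates of $\Gamma$ and multiplying by $r$, we get

$$r\int h^2\le4\int|p|h^2+4\pi^2r^3\int|\nabla h|^2. \tag{15}$$

Let $\psi(p)$ be a smooth radial convex function which vanishes near the origin and equals $|p|-r/8$ for large $|p|$. Then $\psi\ge\max(0,|p|-r/8)$. Put

$$f=(\psi(p)+x^2)^2+2\pi^2r^3|p|^2-\tfrac r4x^2 .$$

Since $\nabla\psi$ and $\psi\nabla^2\psi$ are bounded, as is $\nabla^2\psi$, this $f$ has growth $(1,0)$. Moreover

$$f''\ge(4\psi-r/2)h^2+4\pi^2r^3|\eta|^2\ge(4|p|-r)h^2+4\pi^2r^3|\eta|^2,$$

so $J$ is convex by (15). At $p=0$,

$$f''=(12x^2-r/2)h^2+4\pi^2r^3|\eta|^2 .$$

Fix a nonzero $\chi_0\in C_c^\infty(T\times R)$ and take $\chi(t,x)=\chi_0(t,x/\delta)$ with $\delta=r^{2/3}$. As $r\to0$, the integral in (4) is

$$\delta\left[O(r^{4/3})+O(r^{5/3})-\frac r2\iint\chi_0^2\right].$$

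It is negative for small $r$, so $J$ is not representable.

It remains to consider vector-valued curves. The second example below rests on a phenomenon known from switched linear systems [7]: a homogeneous Lyapunov function can exist where no quadratic one does.

THEOREM 4. *Let $d=1$ and $k\ge2$, and let $T$ be any open interval. For*

$$f(x,v)=|v|^2+x_1^2v_2+|x|^4, \tag{16}$$

*the functional $J$ is convex but not representable. There is also a $C^2$ integrand $f(x,v)$ with bounded second derivatives for which this is true.*

*Proof.* For (16), the term $x_1^2v_2$ contributes to (2) the amount

$$\int(2h_1^2\dot q_2+4q_1h_1\dot h_2)=4\int h_1(q_1\dot h_2-q_2\dot h_1)\ge-\int\left(2|\dot h|^2+2|q|^2|h|^2\right).$$

The other two terms contribute at least $\int(2|\dot h|^2+4|q|^2|h|^2)$. Hence $J$ is convex.

Suppose it is representable, and apply Lemma 3. We have

$$f_\varepsilon=|v|^2+\langle b(t,x),v\rangle+c(t,x),$$

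where $b$ differs from $(0,x_1^2,0,\ldots,0)$ by a field affine in $x$. The function $f_\varepsilon+N$ is convex in $x$ for every $v$, and its Hessian in $x$ is affine in $v$. It follows that $b+B$ is affine in $x$. But $\nabla_xB$ is symmetric, so $\partial_{x_1}(b_2+B_2)-\partial_{x_2}(b_1+B_1)$ equals $2x_1$ plus a function of $t$. This is a contradiction.

For the second assertion we may take $k=2$, since an integrand can ignore further components. Write $z=(x,v)\in R^4$, and let $e_1,e_2$ be the unit vectors of $R^2$. Put

$$w_1=(e_1,e_2),\qquad w_2=(e_2,-e_1).$$

Let $P_j$ be the orthogonal projection on the orthogonal complement of $w_j$, and let $M_j=I-\frac12P_j$. Choose $z_1,z_2$ with $|z_1-z_2|>4$, and define

$$s_j(z)=\tfrac12\langle M_j(z-z_j),z-z_j\rangle,\qquad G(z)=\tfrac12|z|^2+\tfrac13\sum_{j=1}^2\max(0,1-s_j(z))^3 .$$

The two summands have disjoint compact supports. The Hessian of $\frac13\max(0,1-s_j)^3$ is at least $-M_j$, with equality at $z_j$. Thus $G$ has bounded continuous second derivatives, and

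$$G''(z)[w]\ge m(w):=\tfrac12\min_j|P_jw|^2,\qquad G''(z_j)[w]=\tfrac12|P_jw|^2 .$$

Let $V$ be the $C^1$ function on $R^2$ given in polar coordinates by $r^2\sin4\theta$. For $w=(h,\eta)$, the expression $\langle\nabla V(h),\eta\rangle$ is continuous and homogeneous of degree two. It is positive at the nonzero multiples of $w_1$ and $w_2$, which are the only nonzero points where $m$ vanishes. By compactness of the unit sphere there exist $\delta,\lambda>0$ such that

$$m(h,\eta)+\delta\langle\nabla V(h),\eta\rangle\ge2\lambda|h|^2 .$$

Since $\int\langle\nabla V(h),\dot h\rangle dt=0$ for $h\in D$, the integrand $f=G-\lambda|x|^2$ satisfies (2) on every interval.

Suppose that its $J$ is representable. Let $\chi\in C_c^\infty(T)$, and apply Lemma 3 with $U$ containing the support of $\chi$. Because $f_\varepsilon''$ is bounded and $v$ is arbitrary, the convexity of $f_\varepsilon+N$ in $x$ forces $B$ to be affine in $x$. So $\nabla_xB$ is a symmetric matrix $W(t)$, and

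$$N''[h,\eta]=\langle\dot Wh,h\rangle+2\langle Wh,\eta\rangle .$$

Evaluate $(f_\varepsilon+N)''$ at $z_j$ on the vector $\chi w_j+\dot\chi\,(0,e_j)$, and sum over $j$. The contribution of $N$ is the derivative of $\chi^2\operatorname{tr}W$. Integrating and letting $\varepsilon\to0$, we obtain

$$\int_T(\dot\chi^2-4\lambda\chi^2)\,dt\ge0 .$$

This cannot hold for all $\chi$ if $T$ is sufficiently long. For an arbitrary $T$, a change of time scale shows that $f(x,cv)$ has the required properties when $c>0$ is small.

COROLLARY. *Under the standing assumptions on $f$, every convex $J$ is representable if and only if $d=k=1$. In every other case there is a counterexample whose integrand is a polynomial of degree four.*

*Proof.* For $d=1$, use Theorems 1 and 4. For $d\ge2$, apply (13) to the first component of $q$. A representation of the resulting functional would give one for (13) on setting the other components equal to zero.

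REMARK. We have treated only finite integrands. We do not know whether Theorem 1 has a counterpart for integrands which take the value $+\infty$, as is allowed in [11].
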